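# A SHORT PROOF OF THE LOCAL DUALITY THEOREM OF FUJIWARA, HAN AND MANGASARIAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fujiwara, Han and Mangasarian showed that a nonsingular symmetric matrix is positive definite if it is positive definite on a subspace and its inverse is positive semidefinite on the orthogonal complement. We prove this by minimizing the quadratic form over a translate of the subspace and evaluating it at the minimizer. The proof uses no penalty parameter, matrix inversion formula, inertia count or conjugate decomposition. It applies unchanged to closed convex cones, where the result is due to Han and Mangasarian. We also derive the known consequence for a nonlinear program with twice continuously differentiable data. At a Karush-Kuhn-Tucker point where the Hessian of the Lagrangian is nonsingular, this Hessian is positive definite if one of the primal and dual problems satisfies second order sufficiency and the other second order necessity, both taken on the full tangent and normal cones.

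AMS Subject Classifications: 90C30, 15A63

Key Words: Positive definite matrix, Wolfe dual, second order conditions

## 1. Introduction

Consider the program

$$\text{(P)}\qquad \min_x\ f(x)\quad\text{subject to}\quad g(x)\le 0,\quad h(x)=0,$$

with $f:R^n\to R$, $g:R^n\to R^m$ and $h:R^n\to R^l$. Put $L(x,u,v):=f(x)+u^\top g(x)+v^\top h(x)$. The Wolfe dual [10] of (P) is

$$\text{(D)}\qquad \max_{x,u,v}\ L(x,u,v)\quad\text{subject to}\quad \nabla_xL(x,u,v)=0,\quad u\ge 0.$$

Fujiwara, Han and Mangasarian [3] determined when second order conditions hold for both problems at one point. Their answer rests on a matrix theorem [3, Theorem 3.5]: a nonsingular symmetric $A$ is positive definite if and only if it is positive definite on a subspace $S$ and $A^{-1}$ is positive semidefinite on $S^\perp$. Our purpose is to simplify its proof.

The proof in [3] combines the Finsler-Debreu lemma with the Sherman-Morrison-Woodbury formula. The theorem also follows from the inertia formula for Schur complements [7] and from inertia theorems for restricted quadratic forms [2,4,8]. The closest work is that of Han and Mangasarian [5], who extended the theorem to closed convex cones through a conjugate version of Moreau's decomposition. In [6] they related positive definiteness to quadratic programming duality.

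Our argument is as follows. Given $x$, let $p$ minimize the quadratic form of $A$ over $x+S$. Then $Ap\in S^\perp$, and so

$$x^\top Ax\ \ge\ p^\top Ap\ =\ (Ap)^\top A^{-1}(Ap)\ \ge\ 0 .$$

Minimizing over a translate is a classical device; it underlies the variational description of the Schur complement [1, Appendix A.5.5]. The simplification is that minimality itself gives the first inequality, so the decomposition or inertia theorem usually built on the minimizer can be dropped.

Section 2 derives the dual second order conditions. It condenses the arguments of [3] and is included to make the application self-contained. Section 3 proves the matrix theorem (Theorem 3.1), without using Section 2, and compares the proof with earlier ones. It then obtains the local duality results (Theorems 3.4 and 3.5).

As for notation, $|\cdot|$ is the Euclidean norm and $\nabla g$ is the transposed Jacobian of $g$. Index sets used as subscripts select components. A matrix $A$ is positive definite (semidefinite) on a set $S$ if $s^\top As>0$ ($\ge0$) for every nonzero $s\in S$. Cones contain the origin. The polar of a cone $S$ is
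$$S^\circ:=\{w \mid w^\top s\le 0 \text{ for all } s\in S\},$$
which equals $S^\perp$ when $S$ is a subspace.

## 2. Second order conditions for the dual problem

Fix $(\bar x,\bar u,\bar v)$, and assume throughout that $f$, $g$ and $h$ are twice continuously differentiable near $\bar x$. Write

$$c:=(g,h),\qquad \bar\lambda:=(\bar u,\bar v),\qquad G:=\nabla c(\bar x),\qquad H:=\nabla_{xx}L(\bar x,\bar\lambda).$$

The matrix $H$ is symmetric. We call $(\bar x,\bar u,\bar v)$ a Karush-Kuhn-Tucker (KKT) triple of (P) if

$$\nabla_xL(\bar x,\bar\lambda)=0,\quad g(\bar x)\le0,\quad h(\bar x)=0,\quad \bar u\ge0,\quad \bar u^\top g(\bar x)=0 .$$

At such a triple the inequality constraints fall into three classes,

$$I:=\{i\mid g_i(\bar x)<0\},\qquad J:=\{i\mid \bar u_i>0\},\qquad K:=\{i\mid g_i(\bar x)=\bar u_i=0\}.$$

Let $C:=\{\eta=(y,z)\in R^{m+l}\mid y_I=0,\ y_K\ge0\}$. The tangent and normal cones are

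$$T:=\{d\mid \nabla g_J(\bar x)^\top d=0,\ \nabla g_K(\bar x)^\top d\le0,\ \nabla h(\bar x)^\top d=0\},\qquad N:=GC .$$

The definitions give $N^\circ=T$. By Farkas' lemma a finitely generated cone is the polar of its polar, so $T^\circ=N$. In particular both cones are closed and convex.

*Primal second order sufficiency (necessity)* means that $H$ is positive definite (semidefinite) on $T$. Under strict complementarity, that is $K=\emptyset$, these are exactly McCormick's conditions [9]. When $K\ne\emptyset$, his necessary condition concerns only the subspace $T\cap(-T)$, whereas ours concerns all of $T$.

*Dual second order sufficiency* means that $H$ is nonsingular and

$$(G\eta)^\top H^{-1}(G\eta)>0\quad\text{for all nonzero }\eta\in C. \tag{2.1}$$

This implies that $H^{-1}$ is positive definite on $N$. For nonsingular $H$, *dual second order necessity* means that $H^{-1}$ is positive semidefinite on $N$. The next two results, Theorems 2.2 and 2.5 of [3], explain these names.

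**Theorem 2.1** (Dual sufficiency) A KKT triple of (P) is a KKT point of (D) with multipliers $(0,-g(\bar x))$. With these multipliers, McCormick's sufficient condition for (D) holds if and only if $H$ is nonsingular and (2.1) holds.

**Proof** The multiplier $-g(\bar x)$ of the constraint $u\ge0$ is nonnegative and complementary to $\bar u$. The corresponding Lagrangian of (D) is $L(x,u,v)-g(\bar x)^\top u$, whose gradient vanishes at the triple. This proves the first assertion.

The Hessian of this Lagrangian has the quadratic form $d^\top Hd+2d^\top G\eta$. McCormick's condition requires the form to be negative at every nonzero $(d,\eta)$ satisfying
$$Hd+G\eta=0,\qquad \eta\in C.$$
At such pairs the form equals $-d^\top Hd$. If $Hd=0$ for some $d\neq0$, the pair $(d,0)$ violates the condition. If $H$ is nonsingular, then $d=-H^{-1}G\eta$ and the condition becomes (2.1). $\square$

**Theorem 2.2** (Dual necessity) Let $(\bar x,\bar u,\bar v)$ be a local maximum point of (D) with $H$ nonsingular. Then it is a KKT triple of (P), and $H^{-1}$ is positive semidefinite on $N$.

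**Proof** Take $\eta=(y,z)$ with $y_i\ge0$ whenever $\bar u_i=0$. The implicit function theorem gives a $C^1$ curve $x(t)$ with

$$x(0)=\bar x,\qquad \nabla_xL(x(t),\bar\lambda+t\eta)=0,\qquad x'(0)=-H^{-1}G\eta .$$

The point $(x(t),\bar\lambda+t\eta)$ is feasible for (D) for small $t\ge0$. Its objective value $\theta(t)$ satisfies $\theta'(t)=\eta^\top c(x(t))$. Hence $\theta$ is $C^2$, and

$$\theta'(0)=\eta^\top c(\bar x),\qquad \theta''(0)=-(G\eta)^\top H^{-1}(G\eta).$$

Maximality gives $\eta^\top c(\bar x)\le0$ for every such $\eta$. Therefore $h(\bar x)=0$, $g(\bar x)\le0$, and $g_i(\bar x)=0$ whenever $\bar u_i>0$, so the triple is a KKT triple. Every $\eta\in C$ is then an allowed choice with $\theta'(0)=0$, and maximality gives $\theta''(0)\le0$. $\square$

## 3. Positive definiteness and simultaneous second order conditions

We come to the main result. Since $S$ is arbitrary, the statement contains both the "some subspace" and the "each subspace" forms of [3, Theorem 3.5].

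**Theorem 3.1** (Positive definiteness from a cone and its polar [3,5]) Let $A\in R^{n\times n}$ be symmetric and nonsingular. Let $S$ be a subspace of $R^n$, or more generally a closed convex cone. Then $A$ is positive definite if and only if $A$ is positive definite on $S$ and $A^{-1}$ is positive semidefinite on $S^\circ$.

**Proof** Put $Q(x):=x^\top Ax$.

(Necessity) This follows from $w^\top A^{-1}w=Q(A^{-1}w)$.

(Sufficiency) Fix $x\in R^n$. By compactness of the set of unit vectors in $S$, there is $\gamma>0$ with $Q(s)\ge\gamma|s|^2$ on $S$. Thus $Q(x+s)\to\infty$ as $|s|\to\infty$ in $S$, and $Q$ attains its minimum over the closed set $x+S$ at some point $p$.

For $s\in S$ the ray $p+ts$, $t\ge0$, stays in $x+S$. The derivative $2s^\top Ap$ of $Q$ along it at $p$ is therefore nonnegative, which says that $-Ap\in S^\circ$. Since $x\in x+S$,

$$Q(x)\ \ge\ Q(p)\ =\ (-Ap)^\top A^{-1}(-Ap)\ \ge\ 0. \tag{3.1}$$

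So the eigenvalues of $A$ are nonnegative, and by nonsingularity they are positive. $\square$

**Remark 3.2** (Comparison with earlier proofs) The shortest earlier route known to us is by conjugate decomposition. This is the method of [5], and for subspaces it is the Schur complement argument without coordinates. It has four steps:

1. Write $x=s+p$ with $s\in S$ and $Ap\in S^\circ$.
2. Show that the parts can be taken conjugate, $s^\top Ap=0$.
3. Expand to obtain $Q(x)=Q(s)+Q(p)$.
4. Bound each term below, using the hypothesis on $S$ again for $Q(s)$.

Up to the sign of the cone, our minimizer supplies step 1, and we claim no novelty for it. Step 2, step 3 and the bound on $Q(s)$ serve only to show that $Q(x)\ge Q(p)$. In (3.1) this holds by the choice of $p$. The hypothesis on $S$ is consequently used just once, to make the minimum exist.

For subspaces step 2 is immediate, so the saving over this route is modest. For cones step 2 is a separate complementarity condition, which we never need. Our comparison with [2,4,5,6,8] concerns their methods and is not a line-by-line one, and we cannot exclude that so brief a shortcut has been noticed before.

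**Remark 3.3** (Symmetry) The report [3] does not write symmetry into the statement of its Theorem 3.5. The assumption is automatic for Hessians, and it cannot be dropped. Take

$$A=\begin{bmatrix}1&3\\0&1\end{bmatrix},\qquad A^{-1}=\begin{bmatrix}1&-3\\0&1\end{bmatrix},\qquad S=\{x\mid x_2=0\}.$$

Both conditions of Theorem 3.1 hold, yet $x^\top Ax=-1$ at $x=(1,-1)$. For a nonsymmetric matrix, the correct statement [5] is obtained by applying Theorem 3.1 to $A+A^\top$ when this matrix is nonsingular.

We now return to (P) and (D), keeping the smoothness assumption and the definitions of Section 2. The case $K=\emptyset$ of the next result is [3, Theorem 3.6].

**Theorem 3.4** (Primal and dual conditions force a positive definite Hessian) Let $(\bar x,\bar u,\bar v)$ be a KKT triple of (P) with $H$ nonsingular. Then $H$ is positive definite if either of the following holds:

(a) primal second order sufficiency and dual second order necessity;

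(b) primal second order necessity, on all of $T$, and dual second order sufficiency.

**Proof** In case (a) apply Theorem 3.1 with $A=H$, $S=T$ and $S^\circ=N$. In case (b) apply it with $A=H^{-1}$, $S=N$ and $S^\circ=T$. It shows that $H^{-1}$, and hence $H$, is positive definite. $\square$

For completeness we add the converse, with the argument of [3, Theorems 2.3 and 3.7].

**Theorem 3.5** (Converse under a constraint qualification) Let $(\bar x,\bar u,\bar v)$ be a KKT triple of (P) with $H$ positive definite. Suppose that the columns of $[\nabla g_J(\bar x)\ \ \nabla h(\bar x)]$ are linearly independent and that some $r\in R^n$ satisfies

$$\nabla g_K(\bar x)^\top r<0,\qquad \nabla g_J(\bar x)^\top r=0,\qquad \nabla h(\bar x)^\top r=0 .$$

Then primal and dual second order sufficiency both hold.

**Proof** The primal condition is immediate. Since $H^{-1}$ is positive definite, (2.1) can fail only if $G\eta=0$ for some nonzero $\eta=(y,z)\in C$. In that case
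$$0=r^\top G\eta=y_K^\top\nabla g_K(\bar x)^\top r,$$
which forces $y_K=0$. Linear independence then gives $y_J=0$ and $z=0$. As $y_I=0$, this contradicts $\eta\ne0$. $\square$
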